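\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Vol}{\operatorname{Vol}}

\title{The largest interpoint distance in an ellipsoid:\\ from the Weibull law to large deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M_n$ be the diameter of $n$ independent uniform points in a fixed ellipsoid in $\R^d$, $d\ge2$, whose largest semi-axis has length $1$ and multiplicity $k$. The known limit laws, among them Henze's $4/7$-law, describe $2-M_n$ on its typical scale. We prove that there is a function $\Phi$ such that
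\[
-\log\PP(2-M_n>\eps)=\eps^{-(k-1)/2}\,\Phi\bigl(n\eps^{(d+1)/2}\bigr)\bigl(1+O(\eps^{1/4}+n^{-1})\bigr)
\]
for all $n\ge2$ and all small $\eps$, with no relation between the two. Near zero, $\Phi$ is a convergent power series. For the rotational ellipsoid in $\R^3$ this gives a Cram\'er-type expansion and the exact range of validity of the Weibull approximation. At infinity, $\Phi$ is asymptotically linear. There we also obtain the second term of the large deviation probability, a surface term of order $n^{(d-1)/(d+1)}$ with a constant depending only on $d$. For fixed thresholds satisfying a nondegeneracy condition, this two-term formula holds in every centrally symmetric convex body.
\end{abstract}

\section{Introduction and statement of the main results}

Let $X_1,X_2,\ldots$ be independent random points, uniformly distributed in a convex body in $\R^d$, $d\ge2$, and let
\[
M_n=\max_{1\le i<j\le n}\|X_i-X_j\|.
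\]
As $n$ grows, $M_n$ increases to the diameter of the body. We are interested in the probability that it still falls short of the diameter by a given amount.

Earlier work deals mainly with weak limits. Appel, Najim and Russo \cite{anr} treated certain planar regions, and Mayer and Molchanov \cite{mm} found a Weibull limit for the ball. Schrempp \cite{sc16,sc19} obtained limit laws for ellipsoids with a unique major axis and for more general smooth sets. Poisson approximation with error bounds for such maxima is developed in \cite{lm,dst}. Henze \cite{he} considered the ellipsoid in $\R^3$ with semi-axes $1,1,a$, where $0<a<1$, and proved that for each fixed $t\ge0$
\begin{equation}\label{henze}
\PP\bigl(n^{4/7}(2-M_n)>t\bigr)\to\exp\{-\Lambda_at^{7/2}\},
\end{equation}
with $\Lambda_a$ given by a five-dimensional integral. Henze and Jammalamadaka \cite{hj} extended this to ellipsoids of any dimension whose largest semi-axis is repeated. These two papers are the closest to ours.

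The Weibull laws treat nearly diametral pairs as if they were independent. This is adequate for fixed $t$, but it fails further out in the tail. We determine where it fails and what takes its place. Let $1\le k\le d$, $q=d-k$, $m=k-1$, and
\[
E=\bigl\{(u,v)\in\R^k\times\R^q:\ \|u\|^2+\|A^{-1}v\|^2\le1\bigr\},\qquad A=\operatorname{diag}(a_1,\ldots,a_q),\quad 0<a_i<1.
\]
The ball ($k=d$) and the case of a unique major axis ($k=1$) are included. Write $\kappa_j$ for the volume of the unit ball in $\R^j$, with $\kappa_0=1$, and put
\[
\beta=\frac{d+1}2,\quad \alpha=2\beta-\frac m2,\quad \gamma=\frac{d-1}{d+1},\quad
D_1=\prod_{i=1}^q\sqrt{1-a_i^2},\quad D_2=\prod_{i=1}^q\sqrt{2-a_i^2}.
\]
Empty products and determinants equal one. For points uniformly distributed in $E$, let
\[
L_n(\eps)=-\log\PP(2-M_n>\eps).
\]

\begin{theorem}\label{thm-main}
There are $\eps_0,z_0>0$ and a continuous nondecreasing function $\Phi:(0,\infty)\to(0,\infty)$, all depending only on $E$, such that
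\begin{equation}\label{main}
L_n(\eps)=\eps^{-m/2}\,\Phi(n\eps^\beta)\,\bigl(1+O(\eps^{1/4}+n^{-1})\bigr)
\end{equation}
uniformly in $n\ge2$ and $0<\eps\le\eps_0$. Moreover:
\begin{enumerate}[label={\rm(\alph*)}]
\item If $n\eps^\beta\le z_0$, the error term in \eqref{main} is $O(\eps+n^{-1})$. For $0<z\le z_0$,
\[
\Phi(z)=\sum_{j\ge2}(-1)^j\lambda_jz^j .
\]
The series converges absolutely, its coefficients are given by \eqref{lambda}, and
\[
\lambda_2=\frac{2^{d-2}\pi^{q+m/2}\,k\kappa_k}{\kappa_d^2\,\Gamma(\alpha+1)\,D_1},\qquad
\lambda_3=\frac{(4\pi)^{d-1}\pi^{q/2}(d+1)!\;k\kappa_k}{2\kappa_d^3\,\Gamma(\beta+1)^2\,\Gamma(d+3+q/2)\,D_1D_2}.
\]
\item Let $S_0=k\kappa_k\kappa_q\det A/D_1$, and let $c_d$ be the constant of Theorem~\ref{thm-surface}. As $z\to\infty$,
\[
\Phi(z)=\frac{S_0}{q+2}\,\frac{z}{\Vol(E)}-\bigl(c_d+o(1)\bigr)S_0\Bigl(\frac z{\Vol(E)}\Bigr)^\gamma .
\]
\end{enumerate}
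\end{theorem}

Take $\eps=tn^{-2/\alpha}$ with $t$ fixed. If $k\ge2$, then $n\eps^\beta\to0$ and $L_n(\eps)\to\lambda_2t^\alpha$. This recovers the main theorems of \cite{he,hj} and \cite[Theorem~1.1]{mm}. If $k=1$, then $L_n(\eps)\to\Phi(t^\beta)$, which recovers the convergence proved in \cite{sc16} for the uniform distribution.

The second theorem also covers deficits that do not tend to zero. Let $B_r$ be the closed ball of radius $r$ about the origin. For a convex body $K=-K$, let $V(r)=\Vol(K\cap B_r)$, and let $S(r)$ be the surface area of $K\cap\partial B_r$.

\begin{theorem}\label{thm-surface}
There is a constant $c_d\in(0,\infty)$, depending only on $d$, such that for uniformly distributed points in $K$, as $n\to\infty$,
\begin{equation}\label{surface}
\log\PP(M_n\le2r)=n\log\frac{V(r)}{\Vol(K)}+\bigl(c_d+o(1)\bigr)\,S(r)\Bigl(\frac n{rV(r)}\Bigr)^{\gamma}
\end{equation}
in each of the following cases:
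\begin{enumerate}[label={\rm(\roman*)}]
\item $K=E$, and $r=r_n<1$ satisfies $\inf_nr_n>0$ and $n(1-r_n)^\beta\to\infty$;
\item $K=-K$ is any convex body, $r$ is fixed, $S(r)>0$, and $\partial K\cap\partial B_r$ has surface area zero.
\end{enumerate}
\end{theorem}

Together, the theorems give the asymptotics of $L_n(\eps_n)$ for every positive sequence with $\sup_n\eps_n<2$. In the setting of \eqref{henze} they have the following consequences.

\begin{corollary}\label{cor}
Let $d=3$, $k=2$, $a_1=a$, and $Z_n=n^{4/7}(2-M_n)$. Then
\[
\Lambda_a=\lambda_2=\frac{12}{35\sqrt{1-a^2}},\qquad \lambda_3=\frac{96}{385\sqrt{(1-a^2)(2-a^2)}},
\]
and the following statements hold as $n\to\infty$.
\begin{enumerate}[label={\rm(\alph*)}]
\item Uniformly in $0<t\le\sqrt{z_0}\,n^{1/14}$,
\[
\PP(Z_n>t)=\exp\Bigl\{-\sum_{j\ge2}(-1)^j\lambda_j\frac{t^{2j-1/2}}{n^{(j-2)/7}}\Bigr\}\Bigl(1+O\Bigl(\frac{1+t^{9/2}}{n^{4/7}}\Bigr)\Bigr).
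\]
The relative error is $O(n^{-1/4})$ throughout this range.
\item Let $0<t=t_n=o(n^{4/7})$. Then $\PP(Z_n>t)\sim\exp\{-\Lambda_at^{7/2}\}$ if and only if $t=o(n^{2/77})$, and $\log\PP(Z_n>t)\sim-\Lambda_at^{7/2}$ if and only if $t=o(n^{1/14})$.
\item $\displaystyle\sup_{t\ge0}\bigl|\PP(Z_n>t)-\exp\{-\Lambda_at^{7/2}\}\bigr|\sim\lambda_3\Bigl(\frac{11}{7{\rm e}\Lambda_a}\Bigr)^{11/7}n^{-1/7}$.
\end{enumerate}
\end{corollary}

We take the coordinates, the localization and the function $G$ below from \cite{he,hj}. After rescaling, the relevant points form a gas of two species in which only unlike particles exclude each other, as in the model of Widom and Rowlinson \cite{wr}. The function $\Phi$ is a free energy of this gas. We construct and expand it by the classical methods of thermodynamic limits and Mayer series \cite{pe,ru}; see \cite{pt} for expansions with a fixed number of particles. Comparable series and intermediate regimes occur for subgraph counts in random graphs \cite{mnps,jpps}.

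The main step for Theorem~\ref{thm-surface} is a symmetrization inequality, Lemma~\ref{lem-sym}. It combines Bronshtein's entropy bound \cite{br} with the Brunn--Minkowski proof of the isodiametric inequality, carried out in $\R^{dn}$. A surface entropy term with the planar exponent $1/3$ appears in the study of Widom--Rowlinson droplets in \cite{hjkp}. The related event that a high-dimensional random geometric graph is complete is studied in \cite{dlw}.

Section~\ref{sec-proof} contains the proofs. Section~\ref{sec-remarks} discusses degenerate ellipsoids, derives a version of \eqref{main} for densities, and lists open questions.

\section{Proof of the main results}\label{sec-proof}

We say that two points $x,x'\in E$ are in \emph{conflict} if $\|x-x'\|\ge2-\eps$. Thus $2-M_n>\eps$ means that the sample contains no conflict. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive, depend only on $E$, and may change from line to line. In Subsections~\ref{sub-coord}--\ref{sub-series} we assume that $\eps\le\eps_0$, with $\eps_0$ sufficiently small.

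\subsection{Coordinates}\label{sub-coord}

Let $\sigma$ be surface measure on the unit sphere $\Sp^m\subset\R^k$, so that $\sigma(\Sp^m)=k\kappa_k$. Let $|W|$ be the Lebesgue measure of $W\subset\R^m$. For $m=0$ both are counting measures. Almost every point of $E$ has a unique representation
\[
x(e,s,y)=\bigl(\sqrt{1-\eps s}\;e,\ \sqrt\eps\,Ay\bigr),\qquad e\in\Sp^m,\quad y\in\R^q,\quad \|y\|^2\le s<1/\eps .
\]
Since $\Vol(E)=\kappa_d\det A$ and $1+q/2=\beta-m/2$, polar coordinates show that the law $\nu$ of $X_1$ is
\begin{equation}\label{law}
\nu({\rm d}x)=\frac{\eps^{\beta-m/2}}{2\kappa_d}(1-\eps s)^{(k-2)/2}\,\sigma({\rm d}e)\dd s\dd y .
\end{equation}

The limit model lives on the space $\Omega$ of all $\xi=(\iota,\tau,s,y)$ with $\iota=\pm1$, $\tau\in\R^m$ and $\|y\|^2\le s$. Let $\mu$ be $(2\kappa_d)^{-1}$ times the product of counting measure in $\iota$ and Lebesgue measure in $(\tau,s,y)$. Put $G(\xi,\xi')=\infty$ if $\iota=\iota'$, and otherwise
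\[
G(\xi,\xi')=\frac{s+s'}2+\frac{\|\tau-\tau'\|^2}4-\frac{\|A(y-y')\|^2}4 .
\]
We call $\xi,\xi'$ a \emph{$t$-conflict} if $G(\xi,\xi')\le t$. The dilation
\begin{equation}\label{dilation}
(\iota,\tau,s,y)\mapsto(\iota,\sqrt t\,\tau,ts,\sqrt t\,y)
\end{equation}
multiplies $G$ by $t$ and the $\mu$-measure of sets by $t^\beta$.

Let $a=\max_ia_i$, with $a=0$ if $q=0$, and let $b=4/(1-a^2)$. Since $\|A(y-y')\|^2\le2a^2(s+s')$,
\begin{equation}\label{Glower}
G(\xi,\xi')\ge\tfrac12(1-a^2)(s+s')+\tfrac14\|\tau-\tau'\|^2 .
\end{equation}
Hence a $t$-conflict with $t\le2$ requires $s,s'\le b$ and $\|\tau-\tau'\|\le3$. A point of $E$ or of $\Omega$ is called \emph{active} if $s\le b$. For $W\subset\R^m$, let $\Omega_W$ be the set of active $\xi$ with $\tau\in W$. Then $\mu(\Omega_W)=C_1|W|$ for a constant $C_1$.

\subsection{Local geometry}

The first lemma is the localization of \cite{he,hj}. We derive it from an identity that will also control the errors.

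\begin{lemma}[Localization]\label{lem-loc}
If $x(e,s,y)$ and $x(-e',s',y')$ are in conflict, then both are active and $\|e-e'\|\le3\sqrt\eps$. Moreover,
\begin{equation}\label{pDelta}
p_\eps:=\nu(s\le b)\le C\eps^{\beta-m/2}\le C\eps,\qquad
\Delta:=\sup_x\nu\{x':\|x-x'\|\ge2-\eps\}\le C\eps^\beta .
\end{equation}
\end{lemma}

\begin{proof}
Call the points $x,x'$, and put $r_1=\sqrt{1-\eps s}$, $r_2=\sqrt{1-\eps s'}$. Expanding the square gives
\begin{equation}\label{identity}
4-\|x-x'\|^2=2\eps(s+s')+(r_1-r_2)^2+r_1r_2\|e-e'\|^2-\eps\|A(y-y')\|^2 .
\end{equation}
A conflict means that the left side is at most $4\eps-\eps^2$. It follows that
\[
2\eps(1-a^2)(s+s')+r_1r_2\|e-e'\|^2\le4\eps .
\]
Thus $s,s'\le b$. Then $r_1r_2\ge1-\eps b\ge4/9$, and so $\|e-e'\|\le3\sqrt\eps$. Now \eqref{pDelta} follows from \eqref{law}.
\end{proof}

An \emph{$h$-chart} is a smooth map $\varphi$ from a full-dimensional convex set $W\subset\R^m$ into $\Sp^m$ whose image has diameter at most $1$ and which satisfies
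\[
(1-h)\sqrt\eps\,\|\tau-\tau'\|\le\|\varphi(\tau)-\varphi(\tau')\|\le(1+h)\sqrt\eps\,\|\tau-\tau'\|,\qquad\tau,\tau'\in W.
\]
The map $T\xi=x(\iota\varphi(\tau),s,y)$ is then a bijection from $\Omega_W$ onto the set of active points of $E$ with $e\in\pm\varphi(W)$.

\begin{lemma}[Local comparison]\label{lem-chart}
There is $h_0>0$ such that the following holds for every $h$-chart with $\eps\le h\le h_0$. The pull-back of $\nu$ under $T$ has density $\eps^\beta(1+O(h))$ with respect to $\mu$, and for $\xi,\xi'\in\Omega_W$,
\[
G(\xi,\xi')\le1-Ch\ \Longrightarrow\ T\xi\text{ and }T\xi'\text{ are in conflict}\ \Longrightarrow\ G(\xi,\xi')\le1+Ch .
\]
\end{lemma}

\begin{proof}
The Jacobian of $\varphi$ is $\eps^{m/2}(1+O(h))$, so the first assertion follows from \eqref{law}. If $\iota=\iota'$, Lemma~\ref{lem-loc} excludes a conflict, because $\|\varphi(\tau)+\varphi(\tau')\|\ge1$. If $\iota\ne\iota'$, use \eqref{identity} with $r_1,r_2=1+O(\eps)$, and then \eqref{Glower}:
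\[
\frac{4-\|T\xi-T\xi'\|^2}{4\eps}=G+O(h)\|\tau-\tau'\|^2+O(\eps)=(1+O(h))\,G+O(h).
\]
A conflict occurs exactly when the left side is at most $1-\eps/4$.
\end{proof}

\subsection{The limit function}

Consider a finite measure $\varrho$ on a space with a symmetric measurable conflict relation. Let $\exp\{-F(\varrho)\}$ be the probability that a Poisson process with intensity $\varrho$ contains no conflict. We use three elementary properties.
\begin{enumerate}[label=(F\arabic*)]
\item $F(\varrho+\varrho')-F(\varrho)$ lies between $0$ and the total mass of $\varrho'$, because an independent process with intensity $\varrho'$ may be empty. Consequently $|F(\varrho)-F(\varrho')|$ is at most the total mass of $|\varrho-\varrho'|$.
\item $F$ is additive over disjoint sets between which there are no conflicts. In particular, points that are never in conflict may be ignored.
\item $F$ does not decrease when the conflict relation is enlarged.
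\end{enumerate}

For $1/2\le t\le2$, let $F_t(z,W)$ be the value of $F$ for $t$-conflicts and the measure $z\mu$ restricted to $\Omega_W$. By \eqref{dilation}, \eqref{Glower} and (F2),
\begin{equation}\label{scaling}
F_t(z,W)=F_1(zt^\beta,t^{-1/2}W).
\end{equation}
For a subset $W$ of $\R^m$ or of a sphere, let $\partial_hW$ be the set of points of $W$ within distance $h$ of its complement in that space.

\begin{lemma}[Free energy]\label{lem-free}
The limit $f(z)=\lim_{R\to\infty}R^{-m}F_1(z,[0,R)^m)$ exists for all $z\ge0$. The function $f$ is nondecreasing and Lipschitz, and $f(0)=0$. For every parallelepiped $W\subset\R^m$ and $1/2\le t\le2$,
\[
\bigl|F_t(z,W)-f(z)|W|\bigr|\le Cz\bigl(|t-1|\,|W|+|\partial_5W|\bigr).
\]
\end{lemma}

\begin{proof}
Let $m\ge1$, and tile $\R^m$ by translates of $W$. For fixed $W$, the cube $[0,R)^m$ contains $R^m/|W|+O(R^{m-1})$ tiles, and the rest of the cube has volume $O(R^{m-1})$. Delete this rest, and delete the translate of $\partial_3W$ from every tile. No conflicts remain between different tiles. By (F1), (F2) and translation invariance, every limit point of $R^{-m}F_1(z,[0,R)^m)$ is within $Cz|\partial_3W|/|W|$ of $F_1(z,W)/|W|$. Taking large cubes for $W$ shows that there is only one limit point. Therefore
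\[
\bigl|F_1(z,W)-f(z)|W|\bigr|\le Cz|\partial_3W|.
\]
For $m=0$ this is trivial. The stated properties of $f$ follow from (F1). They imply $t^{-m/2}f(zt^\beta)=f(z)+O(z|t-1|)$, and \eqref{scaling} completes the proof.
\end{proof}

The function in Theorem~\ref{thm-main} is
\begin{equation}\label{Phi}
\Phi(z)=\tfrac12k\kappa_k\,f(z).
\end{equation}

\subsection{Comparison with the limit model}

We first pass from a fixed sample size to a Poisson process. The probabilities involved can be very small, so we compare their logarithms.

\begin{lemma}[Poissonization]\label{lem-poisson}
Let $\varrho$ be a probability measure, and suppose that all conflicts occur inside a set of measure $p\le1/2$. If $P$ is the probability that $n$ independent points with law $\varrho$ contain no conflict, then $|\log P+F(n\varrho)|\le2np^2$.
\end{lemma}

\begin{proof}
Let $g(l)$ be the probability of no conflict among $l$ independent points conditioned to lie in that set. Then $g$ is nonincreasing, and $P$ and $\exp\{-F(n\varrho)\}$ are its means under ${\rm Bin}(n,p)$ and ${\rm Po}(np)$. The binomial law is stochastically smaller than the Poisson law with mean $-n\log(1-p)\le np+np^2$. Hence (F1) gives $-\log P\le F(n\varrho)+np^2$.

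For the other direction put $\theta=np/(1-p)$. Then
\[
\binom nlp^l(1-p)^{n-l}\le {\rm e}^{-np}\frac{\theta^l}{l!}\le {\rm e}^{2np^2}\,{\rm e}^{-\theta}\frac{\theta^l}{l!}.
\]
Since $\theta\ge np$, we obtain $P\le\exp\{2np^2-F(n\varrho)\}$.
\end{proof}

The next lemma allows a restriction of the directions, which will be needed for Theorem~\ref{thm-surface}.

\begin{lemma}[Global comparison]\label{lem-global}
Let $U=-U$ be a Borel subset of $\Sp^m$, and let $\nu_U$ be the restriction of $\nu$ to $\{e\in U\}$. There is $h_1>0$, depending only on $E$, such that for $z>0$ and $\sqrt\eps\le h\le h_1$,
\[
\Bigl|\eps^{m/2}F(z\eps^{-\beta}\nu_U)-\tfrac12\sigma(U)f(z)\Bigr|\le Cz\Bigl[\Bigl(h+\frac{\sqrt\eps}h\Bigr)\sigma(U)+\sigma(\partial_hU)\Bigr].
\]
\end{lemma}

\begin{proof}
Let $m\ge1$. Divide the facets of $[-1,1]^k$ into congruent $m$-dimensional cubes with diameter in $[h/2,h]$, and project them radially onto $\Sp^m$. The resulting cells have diameter at most $h$ and come in antipodal pairs. The projection is bi-Lipschitz, and it is smooth on each facet. On a given small cube, precompose it with an affine map so that the differential at the centre becomes $\sqrt\eps$ times an isometry. This represents the cell as the image of a parallelepiped $W$ under a $Ch$-chart. The set $W$ is the image of a cube of side $h/\sqrt\eps$ under an affine map with uniformly bounded bi-Lipschitz constant. Hence
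\[
|\partial_5W|\le C\frac{\sqrt\eps}h|W|,\qquad \sigma(\text{cell})=\eps^{m/2}|W|(1+O(h)).
\]
Let $F_{\rm pair}$ be the value of $F$ for $z\eps^{-\beta}\nu$ restricted to the points whose direction $e$ lies in this cell or in its antipode. By Lemma~\ref{lem-chart} and (F1)--(F3),
\[
F_{1-Ch}(z,W)-Chz|W|\le F_{\rm pair}\le F_{1+Ch}(z,W)+Chz|W|.
\]
Lemma~\ref{lem-free} now gives
\begin{equation}\label{pair}
\eps^{m/2}F_{\rm pair}=\sigma(\text{cell})\bigl(f(z)+O(zh+z\sqrt\eps/h)\bigr).
\end{equation}
If $m=0$, there is just one pair of cells, \eqref{pair} holds with $W=\R^0$, and we are done.

For $m\ge1$ it remains to separate the pairs. The active points with direction in a set $U'$ have $z\eps^{-\beta}\nu$-mass at most $Cz\eps^{-m/2}\sigma(U')$. First delete the directions of $U$ whose cell is not contained in $U$. They lie in $\partial_hU$. Then delete from each remaining cell the directions within $3\sqrt\eps$ of its complement. They form a fraction $O(\sqrt\eps/h)$ of the cell. By Lemma~\ref{lem-loc}, no conflicts remain between different pairs. By (F1) and (F2), $F(z\eps^{-\beta}\nu_U)$ therefore equals the sum of $F_{\rm pair}$ over the pairs contained in $U$, up to an error of the permitted size. Summing \eqref{pair} and using $f(z)\le Cz$ proves the lemma.
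\end{proof}

Take $U=\Sp^m$, $h=\eps^{1/4}$ and $z=n\eps^\beta$. By \eqref{pDelta} we have $np_\eps^2\le Cz\eps^{1-m/2}$. The last two lemmas thus yield
\begin{equation}\label{absolute}
\bigl|\eps^{m/2}L_n(\eps)-\Phi(z)\bigr|\le Cz\eps^{1/4},\qquad z=n\eps^\beta .
\end{equation}
For small $z$ this is not enough, because $\Phi(z)$ is then of order $z^2$.

\subsection{The cluster series}\label{sub-series}

For a graph $H$ on $j$ vertices, put
\[
\omega(H)=(-1)^{j-1}\sum_{H'}(-1)^{\text{number of edges of }H'},
\]
where $H'$ runs over the connected spanning subgraphs of $H$. Allow loops and multiple edges for the moment. Then $\omega(H)=0$ if $H$ is disconnected or has a loop. For an edge $\ell$ that is not a loop, deletion and contraction give $\omega(H)=\omega(H-\ell)+\omega(H/\ell)$. By induction, $\omega(H)$ is nonnegative and at most the number of spanning trees of $H$; this is the tree-graph bound of \cite{pe}. The recursion also shows that $\omega$ does not decrease when an edge between distinct vertices is added.

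Let $w_j$ be the expectation of $\omega$ for the conflict graph of $X_1,\ldots,X_j$. Let $H_t(\xi_1,\ldots,\xi_j)$ be the graph of $t$-conflicts. For $j\ge2$ define
\begin{equation}\label{lambda}
\lambda_j=\frac{k\kappa_k}{2\kappa_d\,j!}\int_{\|y\|^2\le s}\int_{\Omega^{j-1}}\omega\bigl(H_1(\xi_1,\ldots,\xi_j)\bigr)\,\mu({\rm d}\xi_2)\cdots\mu({\rm d}\xi_j)\dd s\dd y,
\end{equation}
where $\xi_1=(+1,0,s,y)$. By \eqref{dilation}, replacing $H_1$ by $H_t$ multiplies this integral by $t^{j\beta-m/2}$.

There are $j^{j-2}\le{\rm e}^jj!$ trees on $j$ labelled vertices. Each is contained in the conflict graph with probability at most $p_\eps\Delta^{j-1}$. The same argument applies to \eqref{lambda}, so that
\begin{equation}\label{tree}
0\le w_j/j!\le C^j\eps^{j\beta-m/2},\qquad0\le\lambda_j\le C^j,\qquad j\ge2 .
\end{equation}

\begin{lemma}[Cluster weights]\label{lem-weights}
For all $j\ge2$, we have $\bigl|\eps^{m/2-j\beta}w_j/j!-\lambda_j\bigr|\le C^j\eps$.
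\end{lemma}

\begin{proof}
Fix a small $c>0$. If $j^3\eps>c$, the assertion follows from \eqref{tree}. Otherwise condition on the direction $e_1$ of $X_1$, identify $e_1^\perp$ with $\R^m$, and put
\[
\varphi(\tau)=\sqrt{1-\eps\|\tau\|^2}\;e_1+\sqrt\eps\,\tau,\qquad\tau\in W=\{\|\tau\|\le3j\}.
\]
This is an $h$-chart with $h=Cj^2\eps$. If the conflict graph is connected, all $j$ points lie in $T(\Omega_W)$, by Lemma~\ref{lem-loc}. Likewise, if $H_t(\xi_1,\ldots,\xi_j)$ is connected, $t\le2$ and $\tau_1=0$, then all $\xi_i$ lie in $\Omega_W$. By \eqref{law}, Lemma~\ref{lem-chart} and the monotonicity of $\omega$, the quantity $\eps^{m/2-j\beta}w_j/j!$ lies between the two numbers
\[
(1\pm Ch)^j(1\pm Ch)^{j\beta-m/2}\lambda_j .
\]
Both equal $\lambda_j(1+O(j^3\eps))$.
\end{proof}

\begin{lemma}[Series expansion]\label{lem-series}
There is $z_0>0$ such that for $n\ge2$ and $z=n\eps^\beta\le z_0$,
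\[
\Bigl|\eps^{m/2}L_n(\eps)-\sum_{j\ge2}(-1)^j\lambda_jz^j\Bigr|\le Cz^2(\eps+n^{-1}).
\]
\end{lemma}

\begin{proof}
Let $P_l$ be the probability of no conflict among $X_1,\ldots,X_l$, with $P_0=1$. It is the expectation of $\prod_{i<i'\le l}(1-I_{ii'})$, where $I_{ii'}$ indicates a conflict. Expand the product as a sum over graphs, and sort the graphs by the component containing the vertex $l$. This gives
\begin{equation}\label{recursion}
\delta_l:=1-\frac{P_l}{P_{l-1}}=\sum_{j=2}^l(-1)^j\binom{l-1}{j-1}w_j\frac{P_{l-j}}{P_{l-1}} .
\end{equation}
An inactive point creates no conflict, so $0\le\delta_l\le p_\eps\le1/2$. Hence
\[
0\le P_{l-j}/P_{l-1}-1\le j2^jp_\eps,\qquad-\log(1-\delta_l)=\delta_l(1+O(p_\eps)).
\]
For $l\le n$, \eqref{tree} gives $\binom{l-1}{j-1}w_j\le j(Cz)^j\eps^{-m/2}/n$. If $z_0$ is small, these bounds and $p_\eps\le C\eps$ show that
\[
-\log(1-\delta_l)=\sum_{j=2}^l(-1)^j\binom{l-1}{j-1}w_j+O\bigl(z^2\eps^{1-m/2}/n\bigr).
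\]
Summing over $l=2,\ldots,n$, we obtain
\[
L_n(\eps)=\sum_{j\ge2}(-1)^j\binom njw_j+O(z^2\eps^{1-m/2}).
\]
Now apply Lemma~\ref{lem-weights}, \eqref{tree}, and the inequality $|j!\binom njn^{-j}-1|\le j^2/n$, which is valid for all $j$.
\end{proof}

\begin{lemma}[The first two coefficients]\label{lem-coeff}
The numbers $\lambda_2$ and $\lambda_3$ have the values stated in Theorem~\ref{thm-main}.
\end{lemma}

\begin{proof}
If $g\ge0$ and the measure of $\{g\le t\}$ is proportional to $t^p$, then
\begin{equation}\label{gamma}
\int_{\{g\le1\}}(1-g)^l=\frac{\Gamma(l+1)}{\Gamma(p+l+1)}\int{\rm e}^{-g},\qquad l\ge0 .
\end{equation}
Substitute $v=s-\|y\|^2\ge0$ and $v'=s'-\|y'\|^2\ge0$. For opposite signs and $\tau=0$,
\[
G=\frac{v+v'}2+\frac{\|\tau'\|^2}4+\frac14\sum_{i=1}^q\bigl((y_i+y_i')^2+(1-a_i^2)(y_i-y_i')^2\bigr).
\]
The integral of ${\rm e}^{-G}$ over $(v,y,v',y',\tau')$ is $4(4\pi)^{m/2}(2\pi)^q/D_1$. By \eqref{gamma} with $p=\alpha$ and $l=0$, multiplying it by $k\kappa_k/(8\kappa_d^2\Gamma(\alpha+1))$ gives $\lambda_2$.

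The graph $H_1$ is bipartite, so its connected instances on three vertices are paths, for which $\omega=1$. The three labelled paths contribute equally, by invariance under translations in $\tau$ and under reversal of all signs. Therefore
\[
\lambda_3=\frac{k\kappa_k}{4\kappa_d}\int\mu\{\xi':G(\xi_1,\xi')\le1\}^2\dd v\dd y .
\]
Completing the square in $y'$ gives
\[
G=g+\frac{v'}2+\frac{\|\tau'\|^2}4+\sum_i\frac{2-a_i^2}4\Bigl(y_i'+\frac{a_i^2y_i}{2-a_i^2}\Bigr)^2,\qquad
g=\frac v2+\sum_i\frac{1-a_i^2}{2-a_i^2}\,y_i^2 .
\]
Two more applications of \eqref{gamma} yield
\[
\mu\{\xi':G\le1\}=\frac{(4\pi)^{(d-1)/2}(1-g)_+^\beta}{\kappa_d\,\Gamma(\beta+1)D_2},\qquad
\int(1-g)_+^{d+1}\dd v\dd y=\frac{(d+1)!\;2\pi^{q/2}D_2}{\Gamma(d+3+q/2)\,D_1},
\]
and the formula for $\lambda_3$ follows.
\end{proof}

Fix $z\le z_0$, put $\eps=(z/n)^{1/\beta}$, and let $n\to\infty$. Comparing \eqref{absolute} with Lemma~\ref{lem-series} identifies the series with $\Phi(z)$. Decrease $z_0$ so that $\Phi(z)\ge\lambda_2z^2/2$ on $(0,z_0]$. Lemma~\ref{lem-series} then gives the relative error $O(\eps+n^{-1})$. This proves part (a) of Theorem~\ref{thm-main}.

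\subsection{Symmetrization}

We turn to large deviations. In this subsection and the next, the points are uniformly distributed in a convex body $K=-K\subset B_1$. We put
\[
U_r=\{u\in\Sp^{d-1}:ru\in K\},\qquad R_n=\max_{i\le n}\|X_i\|.
\]
A set of diameter $2r$ need not be close to a subset of $B_r$. The next lemma bounds the cost of requiring this of the sample.

We use the following theorem of Bronshtein \cite{br}; see also \cite[Corollary~2.7.10]{vw}. For $0<\delta\le1$, the convex functions on the unit ball of $\R^{d-1}$ that are bounded by $8$ in absolute value and have Lipschitz constant at most $16$ can be divided into at most $\exp\{C\delta^{-(d-1)/2}\}$ classes of diameter at most $\delta$ in the supremum norm. Here $C$ depends only on $d$.

\begin{lemma}[Symmetrization]\label{lem-sym}
Let $0<r<1$ and $\eps=2-2r$. Suppose that $U_r$ is covered by $J$ balls of radius $\sqrt\eps/2$ with centres $u_1,\ldots,u_J\in\Sp^{d-1}$. Then, for $0<\eta\le\eps$ and $n\ge2$,
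\[
\PP(M_n\le2r)\le\exp\bigl\{CJ(\eps/\eta)^{(d-1)/2}\bigr\}\,\PP(M_n\le2r,\ R_n\le r+\eta),
\]
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $Y\subset K$ be a nonempty finite set of diameter at most $2r$. Let $g_Y$ be the support function of $Y\cup B_{1-\eps}$ if $\eps\le1$, and that of $Y$ otherwise. Since $Y\subset B_1$, adding $B_{1-\eps}$ keeps the diameter at most $2r$. In both cases $g_Y$ is convex and positively homogeneous, and
\[
g_Y(u)+g_Y(-u)\le2r\|u\|,\qquad\bigl|g_Y(u)-\|u\|\bigr|\le2\eps\|u\| .
\]
If $w\in u_i^\perp$ and $\|w\|\le2$, then $1\le\|u_i+\sqrt\eps\,w\|\le\min(1+2\eps,3)$. The convex function
\[
w\mapsto\bigl(g_Y(u_i+\sqrt\eps\,w)-1\bigr)/\eps
\]
is therefore bounded by $8$ in absolute value on $\{\|w\|\le2\}$. It is thus $16$-Lipschitz on $\{\|w\|\le1\}$. Every $u\in U_r$ has the form $t(u_i+\sqrt\eps\,w)$ for some $i$, with $0<t\le1$, $w\in u_i^\perp$ and $\|w\|\le1$. Apply Bronshtein's theorem for each $i$, with $\delta=\eta/\eps$. This divides the sets $Y$ into at most $\exp\{CJ(\eps/\eta)^{(d-1)/2}\}$ classes such that $|g_Y-g_{Y'}|\le\eta$ on $U_r$ whenever $Y$ and $Y'$ are in the same class.

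Choose a member $Y_0$ of a class. All members of that class are contained in the compact convex set
\[
K_0=\{x\in K:\langle x,u\rangle\le g_{Y_0}(u)+\eta\text{ for all }u\in U_r\}.
\]
We claim that $\frac12(K_0-K_0)\subset K\cap B_{r+\eta}$. A point $x$ of the left side lies in $K$, because $K$ is convex and symmetric. If $\|x\|>r$, then $u=x/\|x\|$ and $-u$ belong to $U_r$, and so
\[
\|x\|=\langle x,u\rangle\le\tfrac12\bigl(g_{Y_0}(u)+g_{Y_0}(-u)\bigr)+\eta\le r+\eta .
\]
This proves the claim.

The set $Q=\{(x_1,\ldots,x_n)\in\R^{dn}:\max_{i,j}\|x_i-x_j\|\le2r\}$ is convex and symmetric. Hence $Q_0=Q\cap K_0^n$ satisfies $\frac12(Q_0-Q_0)\subset Q\cap(K\cap B_{r+\eta})^n$. The Brunn--Minkowski inequality in $\R^{dn}$ gives
\[
\Vol(Q_0)\le\Vol\bigl(\tfrac12(Q_0-Q_0)\bigr)\le\Vol\bigl(Q\cap(K\cap B_{r+\eta})^n\bigr).
\]
The sets $Q_0$, one for each class, cover $Q\cap K^n$. Sum over the classes and divide by $\Vol(K)^n$.
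\end{proof}

\subsection{The surface term}

We now prove Theorem~\ref{thm-surface}. Formula \eqref{surface} is invariant under dilations, so we may assume that $K\subset B_1$ and $r<1$. Put $\eps=2-2r$; in both cases of the theorem, $n\eps^\beta\to\infty$. In this subsection $\sigma$ is surface measure on $\Sp^{d-1}$, so that $S(r)=r^{d-1}\sigma(U_r)$. Constants may depend on $K$ and $\inf_nr_n$.

\begin{lemma}[Regularity of $U_r$]\label{lem-U}
In both cases of Theorem~\ref{thm-surface}, Lemma~\ref{lem-sym} applies with $J\le C\sigma(U_r)\eps^{-(d-1)/2}$. If $\eta=o(\eps)$ and $h=o(\sqrt\eps)$, then
\begin{equation}\label{regular}
\sigma(U_{r-\eta}\setminus U_{r+\eta})+\sigma(\partial_hU_r)=o(\sigma(U_r)).
\end{equation}
For $K=E$ we also have $S(r)\sim S_0\eps^{q/2}$ as $r\uparrow1$.
\end{lemma}

\begin{proof}
In case (ii) the bound on $J$ is trivial. As $\eta,h\downarrow0$, the two sets in \eqref{regular} decrease to subsets of the null set $\{u:ru\in\partial K\}$.

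Let $K=E$. If $q=0$, then $U_t=\Sp^{d-1}$ for all $t\le1$, and the assertions are clear. If $q\ge1$, then $U_r=\{u:\|u\|_*\le\vartheta(r)\}$, where
\[
\|u\|_*^2=\sum_{i=1}^q(a_i^{-2}-1)u_{k+i}^2,\qquad\vartheta(r)^2=r^{-2}-1 .
\]
Here $\vartheta(r)^2$ is of exact order $\eps$, and $\vartheta(r)^2\sim\eps$ as $r\uparrow1$. The function $\chi(\vartheta)=\sigma\{\|u\|_*\le\vartheta\}$ is positive on $(0,\infty)$. It is continuous, because the level sets of $\|\cdot\|_*$ on the sphere are null sets. In the coordinates $u=(\sqrt{1-\|v\|^2}\,e,v)$, the measure $\sigma$ has density $(1-\|v\|^2)^{(k-2)/2}$. Hence $\chi(\vartheta)\sim S_0\vartheta^q$ as $\vartheta\downarrow0$.

This proves the last assertion and shows that $\sigma(U_r)$ is of exact order $\eps^{q/2}$. Since $U_r$ lies within distance $C\sqrt\eps$ of $\Sp^m\times\{0\}$, we can take $J\le C\eps^{-m/2}$, which is the required bound. Furthermore, $\chi(\vartheta_n(1+o(1)))\sim\chi(\vartheta_n)$ for every bounded positive sequence $(\vartheta_n)$. On both sets in \eqref{regular} we have $\|u\|_*=\vartheta(r)(1+o(1))$ uniformly, and \eqref{regular} follows.
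\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-surface}]
Let $f_B$ be the function of Lemma~\ref{lem-free} for the unit ball ($k=d$), and let $\nu^B$ be the uniform distribution on that ball. Put
\[
\theta=\frac{nr^d}{V(r)},\qquad N=\sigma(U_r)\theta^\gamma=S(r)\Bigl(\frac n{rV(r)}\Bigr)^\gamma .
\]
Fix $\zeta>0$, and define $\delta,\rho,\eta,N'$ by
\[
\kappa_d\theta\delta^\beta=\zeta,\qquad\rho=r+\eta=\frac r{1-\delta/2},\qquad N'=\sigma(U_r)\delta^{-(d-1)/2}=(\kappa_d/\zeta)^\gamma N .
\]
Then $\delta$ is of order $n^{-1/\beta}$, so $\delta=o(\eps)$. Also $\eta\sim r\delta/2$. We compute the probability of $\{M_n\le2r,\,R_n\le\rho\}$ in two steps.

First, \eqref{regular} gives $V(\rho)-V(r)=\int_r^\rho t^{d-1}\sigma(U_t)\dd t\sim r^d\sigma(U_r)\delta/2$. Since $\theta\delta\sigma(U_r)=N'\zeta/\kappa_d$, we obtain
\begin{equation}\label{gain}
\log\PP(R_n\le\rho)=n\log\frac{V(r)}{\Vol(K)}+N'\Bigl(\frac\zeta{2\kappa_d}+o(1)\Bigr).
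\end{equation}

Second, condition on $R_n\le\rho$. The points $X_i/\rho$ are then independent and uniform in $K'=\rho^{-1}K\cap B_1$. Up to a null set, $M_n\le2r$ means that no two of them have distance at least $2-\delta$. Such conflicts occur only in the shell $\{1-\delta\le\|x\|\le1\}$. As $(1-\delta)\rho=r-\eta$, the part of $K'$ in this shell contains the sector of the shell over $U_{r+\eta}$ and is contained in the sector over $U_{r-\eta}$. Its probability $p$ therefore satisfies $p\to0$ and $np=O(N')$, for fixed $\zeta$. By Lemma~\ref{lem-poisson} we may replace the sample by a Poisson process, at a cost of $o(N')$ in the logarithm.

This process has Lebesgue intensity $n\rho^d/V(\rho)\sim\theta$. On $B_1$, the measure $\zeta\delta^{-\beta}\nu^B$ is $\theta$ times Lebesgue measure. By (F1), (F2) and \eqref{regular},
\[
-\log\PP(M_n\le2r\mid R_n\le\rho)=F\bigl(\zeta\delta^{-\beta}\nu^B_{U_r}\bigr)+o(N').
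\]
Apply Lemma~\ref{lem-global} to the ball, with $\delta$ in place of $\eps$ and with $h=(\delta\eps)^{1/4}$. We have $\sqrt\delta=o(h)$ and $h=o(\sqrt\eps)$. In view of \eqref{regular}, the last expression equals $N'(f_B(\zeta)/2+o(1))$. Together with \eqref{gain}, this gives
\[
\log\PP(M_n\le2r,\,R_n\le\rho)=n\log\frac{V(r)}{\Vol(K)}+N\bigl(\psi(\zeta)+o(1)\bigr),
\]
where
\[
\psi(\zeta)=\frac12\Bigl(\frac{\kappa_d}\zeta\Bigr)^\gamma\Bigl(\frac\zeta{\kappa_d}-f_B(\zeta)\Bigr).
\]

By Lemmas~\ref{lem-sym} and~\ref{lem-U}, dropping the condition $R_n\le\rho$ increases the logarithm by at most $C\sigma(U_r)\eta^{-(d-1)/2}\le C'\zeta^{-\gamma}N$ for large $n$, where $C'$ does not depend on $\zeta$. Thus all limit points of
\[
\frac1N\Bigl(\log\PP(M_n\le2r)-n\log\frac{V(r)}{\Vol(K)}\Bigr)
\]
lie in $[\psi(\zeta),\psi(\zeta)+C'\zeta^{-\gamma}]$, for every $\zeta>0$. It follows that
\begin{equation}\label{cd}
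c_d:=\sup_{\zeta>0}\psi(\zeta)
\end{equation}
is finite and, on letting $\zeta\to\infty$, that it is the only limit point. It depends only on $d$. Finally, $f_B(\zeta)=O(\zeta^2)$ as $\zeta\downarrow0$, by part (a) of Theorem~\ref{thm-main}. Hence $\psi(\zeta)>0$ for small $\zeta$, and $c_d>0$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Part (a) was proved in Subsection~\ref{sub-series}. For (b), fix $z$ and put $\eps=(z/n)^{1/\beta}$ and $r=1-\eps/2$. By Lemma~\ref{lem-U},
\[
\Vol(E)-V(r)=\int_r^1S(t)\dd t\sim\frac{S_0\,\eps^{1+q/2}}{q+2}.
\]
As $n\to\infty$, we therefore have
\[
-\eps^{m/2}n\log\frac{V(r)}{\Vol(E)}\to\frac{S_0\,z}{(q+2)\Vol(E)},\qquad
\eps^{m/2}S(r)\Bigl(\frac n{rV(r)}\Bigr)^\gamma\to S_0\Bigl(\frac z{\Vol(E)}\Bigr)^\gamma,
\]
and $\eps^{m/2}L_n(\eps)\to\Phi(z)$ by \eqref{absolute}. Given $z_i\to\infty$, choose an increasing sequence $n_i$ so that, for $z=z_i$ and $n=n_i$, we have $\eps\le1$ and each of these three quantities is within $1$ of its limit. Theorem~\ref{thm-surface}(i), applied along $(n_i)$, proves (b).

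Since $\Phi$ is nondecreasing and $\Phi(z_0)>0$, part (b) shows that $\Phi(z)\ge cz$ for all $z\ge z_0$. In this range \eqref{main} follows from \eqref{absolute}. For $z\le z_0$ it follows from (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $m=q=1$, $\beta=2$ and $\alpha=7/2$, which gives the values of $\lambda_2$ and $\lambda_3$. For $\eps=tn^{-4/7}$ we have $z=t^2n^{-1/7}$ and $\eps^{-1/2}z^j=t^{2j-1/2}n^{-(j-2)/7}$. Thus (a) follows from Lemma~\ref{lem-series}. In particular, if $z\to0$, then
\begin{equation}\label{ratio}
\log\PP(Z_n>t)+\Lambda_at^{7/2}=\lambda_3t^{11/2}n^{-1/7}(1+O(z))+O\bigl((1+t^{9/2})n^{-4/7}\bigr).
\end{equation}
For (c), use \eqref{ratio} when $t\le n^{1/100}$. For larger $t$ both tails are $o(n^{-1/7})$, by monotonicity. The maximum of $t^{11/2}\exp\{-\Lambda_at^{7/2}\}$ is $(11/(7{\rm e}\Lambda_a))^{11/7}$.

For (b), we first show that $\Phi(z)<\lambda_2z^2$ for all $z>0$. With the notation of \eqref{recursion}, a union bound over the points in conflict with $X_l$ gives $P_{l-1}-P_l\le(l-1)w_2P_{l-2}$. Hence $-\log(1-\delta_l)\le(l-1)w_2/(1-p_\eps)^2$. Sum this over $z\eps^{-\beta}<l\le z'\eps^{-\beta}$ and let $\eps\to0$. Since $w_2\sim2\lambda_2\eps^\alpha$, \eqref{absolute} yields
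\[
\Phi(z')-\Phi(z)\le\lambda_2(z'^2-z^2),\qquad0<z<z'.
\]
As $\lambda_3>0$, the strict inequality holds for small $z$, and therefore for all $z$.

The continuous function $\Phi(z)/(\lambda_2z^2)$ is thus less than $1$, tends to $1$ at zero, and tends to $0$ at infinity. By \eqref{main} it is asymptotic to $L_n(\eps)/(\Lambda_at^{7/2})$. So the logarithms in (b) are equivalent if and only if $z\to0$, that is, $t=o(n^{1/14})$. If $z$ stays away from $0$ along a subsequence, then $t\to\infty$ there, and the probabilities are not equivalent either. If $z\to0$, the right side of \eqref{ratio} tends to zero if and only if $t=o(n^{2/77})$.
\end{proof}

\section{Remarks and open problems}\label{sec-remarks}

\subsection{The limiting cases $a=0$ and $a=1$}

In \cite{he}, the exponent $4/7$ is contrasted with the exponents $4/5$ for the disk and $2/3$ for the ball. The closed form of $\Lambda_a$ shows that the two endpoints behave differently.

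As $a\downarrow0$, we have $\Lambda_a\to12/35$. The uniform distribution on $E$ then converges to the law on the disk with density proportional to $\sqrt{1-\|x\|^2}$, which is not uniform. If one regards $(e,s,y)$, distributed according to \eqref{law}, as the random point, Subsections~\ref{sub-coord}--\ref{sub-series} remain valid for $a=0$. The $4/7$-law therefore holds for this planar density, with constant $12/35$.

As $a\uparrow1$, $\Lambda_a$ diverges. Our estimates are not uniform in this limit.

\subsection{Densities}

Formula \eqref{main} may be differentiated. More precisely, $\Phi$ is differentiable, and the hazard rate $L_n'$ of $2-M_n$, taken as a right derivative, satisfies
\begin{equation}\label{hazard}
L_n'(\eps)\sim\frac{\partial}{\partial\eps}\bigl[\eps^{-m/2}\Phi(n\eps^\beta)\bigr]\qquad\text{whenever }n\to\infty\text{ and }\eps\to0 .
\end{equation}

To see this, note that $\{(x,\eps):x\in E^n,\ \max_{i,j}\|x_i-x_j\|\le2-\eps\}$ is convex. By the Brunn--Minkowski inequality, $L_n$ is convex. Hence so is
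\[
\Psi(x)=x^{-m/2}\Phi(x^\beta)=\lim_{n\to\infty}n^{-m/(2\beta)}L_n(xn^{-1/\beta}).
\]
The one-sided derivatives of $\Phi$ thus exist and satisfy $\Phi'_-\le\Phi'_+$. On the other hand, $\exp\{C_1z|W|-F_1(z,W)\}$ is a power series in $z$ with nonnegative coefficients. Therefore $C_1z-f(z)$ is convex in $\log z$, which gives $\Phi'_-\ge\Phi'_+$.

Now put $x=n^{1/\beta}\eps$, and pass to a subsequence along which $x\to x_*\in[0,\infty]$. By Theorem~\ref{thm-main}, the convex functions $t\mapsto L_n(t\eps)/L_n(\eps)$ and $t\mapsto\Psi(tx)/\Psi(x)$ have the same limit. This limit is $t^\alpha$ if $x_*=0$, it is $t^{1+q/2}$ if $x_*=\infty$, and it is $\Psi(tx_*)/\Psi(x_*)$ otherwise. In each case it is differentiable at $t=1$, with derivative at least $1$. One-sided derivatives of convergent convex functions converge wherever the limit is differentiable, and \eqref{hazard} follows.

By Scheff\'e's lemma, $n^{2/\alpha}(2-M_n)$ consequently converges in total variation, for every $1\le k\le d$.

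\subsection{Open problems}

For intermediate $z$, we know $\Phi(z)$ only through the limit in Lemma~\ref{lem-free}, and we know $c_d$ only through \eqref{cd}. It would be of interest to compute $c_d$, at least for $d=2$, and to decide whether $\Phi$ is analytic on $(0,\infty)$ for all $k$. The exponent $1/4$ in \eqref{main} comes from the decomposition into cells, and we do not claim that it is optimal. Finally, Lemma~\ref{lem-sym} depends on central symmetry. We do not know what replaces the surface term in \eqref{surface} for a general convex body.

\end{document}
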